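# Distribution-Free Minimax Learning of Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier neural operators (FNOs) are widely used as surrogates for PDE solvers. Although they act on function spaces, they are trained on $n$ examples, recorded on a grid with $N$ points per axis, with frequencies up to a cutoff $K$. The optimal dependence of the error on these quantities has been open even for a single linear layer, where the known upper and lower bounds differ by a square in both $n$ and $N$. Separately, recent work on conformal prediction controls unobserved frequencies by pairing an a priori Sobolev bound with an error measured in a weaker norm. We apply this idea inside the network, with a norm of negative order. For arbitrary distributions on a ball of $\mathcal H^s(\mathbb T^d)$, $s>d/2$, we first close both gaps for the linear layer: the minimax excess risk has order $n^{-1}+N^{-s}+K^{-2s}$. We then show that deep FNOs with smooth activations have minimax excess risk of order $n^{-4s/(4s+d)}+N^{-s}+K^{-2s}$. Finally, we determine the exponents for deep ReLU networks, which suffer a curse of dimensionality however smooth the data are.

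## 1 Introduction

Many engineering tasks require solving one PDE for a large number of inputs. Neural operators amortize this cost by learning the solution map from examples, and the Fourier neural operator is among the most common architectures for doing so [1, 2]. Training one involves three budgets: the number $n$ of examples, the resolution $N$ at which they are recorded, and the frequency cutoff $K$. Allocating these budgets requires knowing how the error depends on each.

Subedi and Tewari [3] posed this problem without distributional assumptions, requiring only that the data lie in a Sobolev ball. For a single linear Fourier layer, they placed the worst-case excess risk of least squares between constant multiples of
$$n^{-1}+N^{-2s}+K^{-2s}\qquad\text{and}\qquad n^{-1/2}+N^{-s}+K^{-2s}.\tag{1}$$
Their work leaves two questions. The first is which exponents in (1) are correct. The second, which they propose as a future direction, is whether guarantees that avoid both growth in $K$ and the curse of dimensionality extend to nonlinear networks. The entropy bounds available for such networks diverge as $K\to\infty$ [4].

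A related difficulty arises in uncertainty quantification. To cover an entire function using only truncated calibration data, Patel and Tewari [5] treat the low modes statistically and bound the rest deterministically. Their margin decays because the error is measured in a weaker norm than the a priori bound, and it decays faster as that norm is weakened. Any objective that is Lipschitz in the weak norm inherits the margin.

We use this idea to answer both questions. With a smooth activation, the loss of an FNO turns out to be Lipschitz in every hidden state under the *negative* norm $\mathcal H^{-s}$. A weight at frequency $m$ therefore has influence $|m|^{-2s}$, the square of what an $\mathcal L^2$ analysis gives. We make three contributions:

- Closing both gaps in (1), with lower bounds against all learners. The statistical error is $n^{-1}$. The discretization error is $N^{-s}$ on a fixed grid and $N^{-2s}$ on a randomly shifted one.
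- Determining, up to constants, the minimax excess risk of smooth FNOs of any fixed depth and width. The exponent of $n$ exceeds $2/3$ in every dimension.
- Showing that no such guarantee holds for deep ReLU networks, whose exponent of $n$ is $\min\{3/(3+d),\,3/(2d)\}$ for every $s\ge 3/2$.

## 2 Background

We first collect the facts we need from Sobolev theory, operator learning, and functional conformal prediction.

### 2.1 Sobolev Spaces

Functions are defined on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and take real scalar or vector values. With $\langle m\rangle:=(1+|m|_2^2)^{1/2}$, the norm of $\mathcal H^t$ is
$$\|u\|_t^2:=\sum_{m\in\mathbb Z^d}\langle m\rangle^{2t}|\widehat u(m)|^2,\qquad t\in\mathbb R.$$
Thus $\|\cdot\|_0$ is the $\mathcal L^2$ norm, and $|\langle u,u'\rangle|\le\|u\|_t\|u'\|_{-t}$. We use two classical facts, in which $A$ denotes a constant.

**(F1)** Let $s>d/2$. Then $\|u\|_\infty\le A\|u\|_s$ and $\|uu'\|_s\le A\|u\|_s\|u'\|_s$. For $F\in C^\infty(\mathbb R)$, the map $u\mapsto F\circ u$ sends bounded subsets of $\mathcal H^s$ to bounded subsets [6, Ch. 13]. By duality,
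$$\|u\|_{-s}\le A\|u\|_{\mathcal L^1},\qquad \|uu'\|_{-s}\le A\|u\|_s\|u'\|_{-s}.$$

**(F2)** In every dimension, $\|\,|u|\,\|_t\le A\|u\|_t$ for $0<t<3/2$ [7, 8]. The statement on $\mathbb R^d$ passes to the torus through a nonnegative smooth partition of unity.

### 2.2 Fourier Neural Operators

An FNO of depth $L\ge2$ and width $p$ maps a scalar function $v$ to the scalar function $\Psi(v):=z_L$, where
$$h_0=v,\qquad z_\ell=T_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\sigma(z_\ell),\qquad \widehat{T_\ell h}(m)=\Lambda_\ell(m)\widehat h(m).$$
Hidden states have $p$ channels, the activation $\sigma$ acts pointwise on each, and the biases are constant vectors. For a fixed $C\ge1$, we require
$$\Lambda_\ell(-m)=\overline{\Lambda_\ell(m)},\qquad\|\Lambda_\ell(m)\|_{\rm op}\le C,\qquad|b_\ell|\le C.$$
Let $\mathcal F$ be the class of these networks. No decay is imposed on the multipliers. The *linear class* of [3] is the case $L=1$, $b_1=0$.

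Let $\mathcal F_K\subset\mathcal F$ consist of the networks in which each $\Lambda_\ell(m)$ equals a fixed matrix $W_\ell$ for $|m|_\infty>K$. This is the usual architecture, with a pointwise linear map and a truncated spectral convolution in each layer. We write $\mathcal F_K^0$ for the subclass with all $W_\ell=0$.

### 2.3 Agnostic Operator Learning

Define the loss $J_\Phi(v,w):=\|\Phi(v)-w\|_0^2$ and the risk $R_\mu(\Phi):=\mathbb E_{(v,w)\sim\mu}J_\Phi(v,w)$. A learner, possibly randomized, sees $n$ i.i.d. pairs through their values on the grid $G_N:=N^{-1}\{0,\dots,N-1\}^d$. It returns an ensemble $\widehat\Phi\in\operatorname{conv}\mathcal F_K$, which is evaluated at full resolution. The minimax excess risk is
$$\mathcal E^*(n,N,K):=\inf_{\widehat\Phi}\sup_\mu\Big\{\mathbb E R_\mu(\widehat\Phi)-\inf_{\Psi\in\mathcal F}R_\mu(\Psi)\Big\},$$
where $\mu$ ranges over the distributions allowed by Assumption 3.1 below. We call a learner *unrestricted* if it may return any operator.

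### 2.4 Spectral Truncation Margins

Let $\Pi_K$ retain the modes $|m|_\infty\le K$. The coverage guarantee of [5] rests on the inequality
$$\|u-\Pi_Ku\|_{t-\tau}\le K^{-\tau}\|u\|_t.\tag{2}$$
There, $u$ solves a PDE, regularity theory bounds $\|u\|_t$, and $\tau\le t$. Their suboptimality bounds then assume that the design objective is Lipschitz in $\|\cdot\|_{t-\tau}$. We will take $u$ to be a hidden state and prove the Lipschitz property, for $\tau$ as large as $2t$.

## 3 Method

We establish the weak-norm margin in Section 3.2 and turn it into a learning guarantee in Section 3.3. Sections 3.4 and 3.5 give the minimax rates.

### 3.1 Notation

The letters $A,c>0$ denote constants that may change from line to line. They may depend on $d,s,B,C,L,p,\sigma$ and on the exponents $\tau,\varepsilon$ below, but never on $n,N,K\ge1$ or $\mu$. We write $\asymp$ for equality up to such constants.

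**Assumption 3.1 (Data Regularity).** We have $s>d/2$, and $\|v\|_s,\|w\|_s\le B$ almost surely.

The norm in [3] also includes mixed derivatives, so its balls lie inside balls of $\mathcal H^s$. Our hard instances for the linear class depend on one coordinate only. Our results for that class therefore hold under either convention.

**Assumption 3.2 (Smooth Activation).** We have $\sigma\in C^\infty(\mathbb R)$, and some $x_0$ satisfies $\sigma'(x_0)\sigma''(x_0)\ne0$ and $|x_0|+|\sigma(x_0)|\le C$.

Every smooth non-affine activation qualifies once $C$ is large enough. GELU and SiLU qualify with $x_0=0$.

We call the following pairs $(t,\tau)$ *admissible*:

- $(s,2s)$, for the linear class and under Assumption 3.2;
- $(\tau,\tau)$ with $0<\tau<3/2$ and $\tau\le s$, for $\sigma=\mathrm{ReLU}$.

### 3.2 Weak-Norm Stability

We compare the parameters of two networks in a metric that discounts high frequencies as in (2):
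$$\operatorname{dist}_\tau(\Psi,\Psi'):=\max_\ell\max\Big\{|b_\ell-b'_\ell|,\ \sup_m\langle m\rangle^{-\tau}\|\Lambda_\ell(m)-\Lambda'_\ell(m)\|_{\rm op}\Big\}.$$

**Lemma 3.3.** *Let $(t,\tau)$ be admissible, and let $v,v',w,w'$ lie in a fixed ball of $\mathcal H^t$. For $\Psi,\Psi'\in\mathcal F$, all hidden states and outputs have $\mathcal H^t$ norm at most $A$, and*
$$\|\Psi(v)-\Psi'(v')\|_{t-\tau}\le A\big(\operatorname{dist}_\tau(\Psi,\Psi')+\|v-v'\|_{t-\tau}\big).$$
*Moreover, for $\Phi,\Phi'\in\operatorname{conv}\mathcal F$,*
$$|J_\Phi(v,w)-J_{\Phi'}(v',w')|\le A\big(\|\Phi(v)-\Phi'(v')\|_{t-\tau}+\|w-w'\|_{t-\tau}\big).$$

Intuitively, changing a weight at frequency $m$ perturbs a hidden state by $|m|^{-s}$. With a smooth activation, this perturbation affects the loss only by pairing with another component of similar frequency, which supplies a second factor $|m|^{-s}$. The lemma and its corollary are proved in Appendix A.

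**Corollary 3.4.** *In the setting of Lemma 3.3:*

1. *Setting all multipliers beyond frequency $K$ to zero changes the loss by at most $AK^{-\tau}$.*
2. *For $0<\delta\le C$, the class $\mathcal F$ has a $\delta$-net under $\operatorname{dist}_\tau$ of log-cardinality at most $A\delta^{-d/\tau}$.*
3. *If $2\tau\ne d$, then*
$$\mathbb E\sup_{\Psi\in\mathcal F}\Big|R_\mu(\Psi)-\frac1n\sum_{i=1}^nJ_\Psi(v_i,w_i)\Big|\le An^{-\min\{1/2,\ \tau/d\}}.$$

For smooth activations, the third part gives a generalization gap of $An^{-1/2}$ simultaneously over all cutoffs.

### 3.3 Two-Stage Estimation

To obtain a faster rate over the generally nonconvex class $\mathcal F_K$, we use Audibert's star procedure [9]. Let $I_Nu$ be the trigonometric polynomial whose coefficients on $|m|_\infty<N/2$ are the discrete Fourier transform (DFT) of the grid values of $u$.

> **Algorithm 1: Two-Stage Least Squares**
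> 1. Set $\widehat R(\Phi):=\frac1n\sum_iJ_\Phi(I_Nv_i,I_Nw_i)$.
> 2. Let $\widehat\Psi$ minimize $\widehat R$ over $\mathcal F_K$.
> 3. Return a minimizer $\widehat\Phi$ of $\widehat R$ over $\{(1-\alpha)\widehat\Psi+\alpha\Psi:\alpha\in[0,1],\ \Psi\in\mathcal F_K\}$.

Both minimizers exist by compactness. We prove the following guarantee in Appendix B.

**Theorem 3.5.** *Under Assumption 3.1, for every admissible $(t,\tau)$ with $2\tau\neq d$, Algorithm 1 satisfies*
$$\mathbb ER_\mu(\widehat\Phi)-\inf_{\mathcal F}R_\mu\le A\Big(n^{-\min\{\frac{2\tau}{2\tau+d},\,\frac\tau d\}}+N^{-s}+K^{-\tau}\Big).$$

### 3.4 Minimax Rates Across Network Families

We now give the rates for each family, under Assumption 3.1 throughout. Appendix D assembles the proofs.

#### 3.4.1 Linear Layers

For $K<N/2$, the DFT least-squares estimator of [3] minimizes $\widehat R$ over $\mathcal F_K^0$. The problem separates across frequencies, which yields a parametric rate.

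**Theorem 3.6.** *For the linear class,*
$$\mathcal E^*(n,N,K)\asymp n^{-1}+N^{-s}+K^{-2s}.$$
*For $K<N/2$, the estimator of [3] attains this rate. The lower bounds in $n$ and $N$ hold for unrestricted learners.*

Thus neither side of (1) is tight. The left side has the correct statistical term, and the right side has the correct discretization term.

#### 3.4.2 Smooth Activations

**Theorem 3.7.** *Under Assumption 3.2, for every $L\ge2$ and $p\ge1$,*
$$\mathcal E^*(n,N,K)\asymp n^{-\frac{4s}{4s+d}}+N^{-s}+K^{-2s}.$$
*Algorithm 1 attains this rate. The lower bounds in $n$ and $N$ hold for unrestricted learners.*

One nonlinearity already rules out the parametric rate, while further layers affect only the constant. The negative norm is needed for sharpness: the same argument with $\tau=s$ gives only $n^{-2s/(2s+d)}$ and $K^{-s}$.

#### 3.4.3 ReLU Activations

**Theorem 3.8.** *Let $\sigma=\mathrm{ReLU}$, $s\ge3/2$, $L\ge4$, and $p\ge p_*(d)$, where $p_*(d)$ depends only on $d$. Put $\nu:=\min\{\frac3{3+d},\frac3{2d}\}$. For every $\varepsilon>0$,*
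$$c\big(n^{-\nu-\varepsilon}+N^{-s}+K^{-3/2-\varepsilon}\big)\le\mathcal E^*(n,N,K)\le A\big(n^{-\nu+\varepsilon}+N^{-s}+K^{-3/2+\varepsilon}\big).$$
*Every unrestricted learner has worst-case excess risk at least $c(n^{-3/(3+d)}+N^{-s})$.*

The answer to the second question of Section 1 therefore depends on the activation. For example, when $d=2$ and $s=3$, the statistical and truncation exponents are $6/7$ and $6$ for GELU, against $3/5$ and $3/2$ for ReLU.

### 3.5 Randomly Shifted Grids

The term $N^{-s}$ comes from aliasing, which moves error to low frequencies, where a weaker norm does not help. Randomizing the grid centers this error. Suppose the $i$-th pair is recorded on $y_i+G_N$, where the shifts $y_i$ are known, uniform on $\mathbb T^d$, and independent of each other and of the data.

**Theorem 3.9.** *With randomly shifted grids, Theorems 3.6 and 3.7 hold with $N^{-s}$ replaced by $N^{-2s}$.*

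## 4 Related Work

Our results draw on both the theory of neural operators and general tools from statistics and numerical analysis.

### 4.1 Error Bounds for Neural Operators

The closest work is [3], whose setting we adopt. Its lower bound concerns one estimator. For deep FNOs, the entropy bounds of [4] grow with the cutoff, and [11] bounds the Rademacher complexity in terms of weight norms. Approximation rates appear in [12]. Lanthaler, Stuart, and Trautner [13] use the Sobolev regularity of hidden states to bound the discretization error of a forward pass, and they point out that ReLU limits this regularity. Those results do not concern the error of a learner.

Rates are also available for linear operators under noise models [14], for Gaussian Sobolev operators [15], and for kernel encoder–decoder methods [16]. We are not aware of earlier matching bounds for agnostic learning of FNOs.

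### 4.2 Aggregation and Duality

Our analysis of the star procedure follows the offset method of [10], and the passage from entropy exponents to rates is that of [17]. The leave-one-out argument for the linear class is a scalar instance of stability arguments for exp-concave losses [18]. Doubling an order of convergence in a negative norm is the Aubin–Nitsche argument from finite elements [19], and random shifts are classical in quadrature [20]. The new steps are the stability estimate for networks, which carries the margin of [5] to $\tau=2s$, and the hard instances that match it.

## 5 Hard Instances

Since our claims concern worst-case rates, we establish their sharpness with explicit instances and report no numerical experiments. The lemmas of this section are proved in Appendix C.

### 5.1 Statistical Error

We say that $\mathcal F$ *encodes $D$ bits at scale $\eta$* if there are inputs $v_1,\dots,v_D$ with $\|v_j\|_s\le B$ and the following property. For each $\theta\in\{0,1\}^D$, some $\Psi_\theta\in\mathcal F$ maps every $v_j$ to a constant function within $\eta/20$ of $\eta\theta_j$.

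**Lemma 5.1.** *Suppose $\mathcal F$ encodes $D$ bits at scale $\eta\le B/2$, and $n\eta^2\le B^2D/2$. Then every unrestricted learner has worst-case excess risk at least $\eta^2/9$, even if it observes entire functions.*

A smooth activation converts a tone of amplitude $M^{-s}$ into a mean of order $M^{-2s}$, which gives the first construction.

**Lemma 5.2.** *Under Assumption 3.2, for every integer $M\ge1$, the class $\mathcal F$ encodes $M^d$ bits at a scale $\eta\asymp M^{-2s}$.*

A ReLU network can manufacture its own tones. It spreads the spectrum of a kink into a chirp and then mixes two delayed chirps, whose beat frequency is set by the delay. This is the dechirping principle used in radar [21].

**Lemma 5.3.** *In the setting of Theorem 3.8, for every large integer $M$, the class $\mathcal F$ encodes $D\asymp M^d$ bits at a scale $\eta\asymp M^{-3/2}$. The inputs are trigonometric polynomials of degree two.*

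### 5.2 Discretization and Truncation Errors

**Lemma 5.4.** *For all three families, every unrestricted learner on a fixed grid has worst-case excess risk at least $cN^{-s}$. On shifted grids, the bound is $cN^{-2s}$. In either model, learners with values in $\operatorname{conv}\mathcal F_K$ have worst-case excess risk at least $cK^{-2s}$.*

For ReLU ensembles, the statistical and truncation bounds can both be strengthened.

**Lemma 5.5.** *In the setting of Theorem 3.8, $\mathcal E^*\ge cK^{-3/2-\varepsilon}$. If $d\ge4$, then also $\mathcal E^*\ge cn^{-3/(2d)-\varepsilon}$.*

## 6 Discussion

We have applied a weak-norm truncation margin to the hidden states of an FNO and obtained minimax rates in the sample size, resolution, and cutoff. Several questions remain. Our constants are for a fixed architecture and may grow rapidly with depth. For ReLU, we determine the exponents but not subpolynomial factors, and for $d\ge4$ the matching lower bound applies to ensembles rather than unrestricted learners. Finally, Algorithm 1 uses global minimizers, so it would be useful to know whether gradient training attains the same rates.

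## A Weak-Norm Stability Proofs

**Proof of Lemma 3.3.** We first check that $\sigma$ maps bounded subsets of $\mathcal H^t$ to bounded subsets, and that on each such subset
$$\|\sigma(z)-\sigma(z')\|_{t-\tau}\le A\|z-z'\|_{t-\tau}.\tag{3}$$
For ReLU, boundedness follows from (F2), and (3) is immediate because $t-\tau=0$. For smooth $\sigma$, boundedness is part of (F1). In each channel,
$$\sigma(z)-\sigma(z')=g\,(z-z'),\qquad g:=\int_0^1\sigma'\big(z'+\alpha(z-z')\big)\,d\alpha.$$
Applying (F1) to $\sigma'$ gives $\|g\|_s\le A$. Multiplication by $g$ is therefore bounded on $\mathcal H^{-s}$, which proves (3).

Each $T_\ell$ has norm at most $C$ on every Sobolev space. By induction, all hidden states and outputs are bounded in $\mathcal H^t$. Next,
$$z_\ell-z'_\ell=(T_\ell-T'_\ell)h_{\ell-1}+T'_\ell(h_{\ell-1}-h'_{\ell-1})+b_\ell-b'_\ell.$$
The first term is controlled by the weighted form of (2):
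$$\|(T_\ell-T'_\ell)h\|^2_{t-\tau}\le\sum_m\frac{\|\Lambda_\ell(m)-\Lambda'_\ell(m)\|_{\rm op}^2}{\langle m\rangle^{2\tau}}\langle m\rangle^{2t}|\widehat h(m)|^2\le\operatorname{dist}_\tau(\Psi,\Psi')^2\|h\|_t^2.$$
Induction with (3) gives the stability bound.

Finally, let $r=\Phi(v)-w$ and $r'=\Phi'(v')-w'$. The losses differ by
$$|\langle r+r',r-r'\rangle|\le\|r+r'\|_{\tau-t}\|r-r'\|_{t-\tau}.$$
The first factor is bounded because $\tau-t\le t$. ∎

We use Dudley's bound [22, Ch. 5] in the following form. Let $\mathcal G$ be a class of functions bounded by $b\le A$, with sup-norm entropy at most $A\delta^{-\gamma}$ at each scale $\delta\le b$. For any points $x_i$, independent uniform signs $\xi_i$, and $\delta_0\in[0,b]$,
$$\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\xi_ig(x_i)\Big|\le A\Big(\delta_0+n^{-1/2}\int_{\delta_0}^b\delta^{-\gamma/2}d\delta\Big).\tag{4}$$
By symmetrization, the same bound holds for $\mathbb E\sup_g|(P-P_n)g|$, where $P$ and $P_n$ denote population and sample means. For $\gamma\ne2$, optimizing $\delta_0$ gives $An^{-\min\{1/2,1/\gamma\}}$.

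**Proof of Corollary 3.4.** Truncation moves a network by at most $CK^{-\tau}$ in $\operatorname{dist}_\tau$, which proves part 1.

For part 2, put $M:=(C/\delta)^{1/\tau}$ and replace the multipliers with $\langle m\rangle>M$ by zero. For each layer and each remaining pair $\pm m$, cover the ball of allowed matrices to accuracy $\delta\langle m\rangle^\tau$. This takes at most $(3(M/\langle m\rangle)^\tau)^{2p^2}$ points. At most $A2^{-jd}M^d$ modes satisfy $2^{-j-1}M<\langle m\rangle\le2^{-j}M$. Including the biases, the log-cardinality is at most
$$AM^d\sum_{j\ge0}(j+1)2^{-jd}+A\log(3C/\delta)\le A\delta^{-d/\tau}.$$

By Lemma 3.3, the loss class obeys the same entropy bound. Part 3 follows from (4). ∎

## B Upper Bound Proofs

### B.1 Aliasing

For a grid shifted by $y$, the DFT coefficient is
$$N^{-d}\sum_{x\in y+G_N}u(x)e^{-2\pi im\cdot x}=\sum_{k\in\mathbb Z^d}\widehat u(m+Nk)e^{2\pi iNk\cdot y}.\tag{5}$$
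We define $I_N$ from these coefficients. The fixed grid is the case $y=0$.

**Lemma B.1.** *For $r>d/2$ and every shift,*
$$\|I_Nu-u\|_0\le AN^{-r}\|u\|_r,\qquad\|I_Nu\|_r\le A\|u\|_r,$$
$$N^{-d}\sum_{x\in G_N}u(x)^2\le2\|u\|_0^2+AN^{-2r}\|u\|_r^2.$$

*Proof.* If $|m|_\infty\le N/2$ and $k\ne0$, then $|m+Nk|_\infty\ge N|k|_\infty/2$. Since $2r>d$, Cauchy–Schwarz gives
$$\Big(\sum_{k\ne0}|\widehat u(m+Nk)|\Big)^2\le AN^{-2r}\sum_{k\ne0}\langle m+Nk\rangle^{2r}|\widehat u(m+Nk)|^2.$$
Let $\Pi$ retain the modes $|m|_\infty<N/2$. Summing over these modes yields $\|I_Nu-\Pi u\|_0\le AN^{-r}\|u\|_r$. Together with (2), this proves the first bound. The second follows because $I_Nu-\Pi u$ has frequencies below $N/2$. The third follows from the discrete Parseval identity, on summing over a full set of residues modulo $N$. ∎

The reconstructed pairs $(I_Nv_i,I_Nw_i)$ are thus i.i.d. from a law $\widetilde\mu$ on a fixed ball of $\mathcal H^s$. By Corollary 3.4, every $\Phi\in\operatorname{conv}\mathcal F$ satisfies
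$$R_\mu(\Phi)-\inf_{\mathcal F}R_\mu\le\Big[R_{\widetilde\mu}(\Phi)-\min_{\mathcal F_K^0}R_{\widetilde\mu}\Big]+2\sup_{\operatorname{conv}\mathcal F}|R_\mu-R_{\widetilde\mu}|+AK^{-\tau}.\tag{6}$$
Since $t-\tau\le0$, Lemmas 3.3 and B.1 bound the supremum by $AN^{-s}$.

### B.2 Two-Stage Least Squares

**Proof of Theorem 3.5.** It remains to bound the bracket in (6). Let $\Psi^*$ attain the minimum there. Let $\mathcal G$ consist of the functions $J_\Phi-J_{\Psi^*}$, with $\Phi$ a mixture of two networks in $\mathcal F$. By Lemma 3.3 and Corollary 3.4, this class is bounded and has sup-norm entropy at most $A\delta^{-\gamma}$, where $\gamma:=d/\tau$. With $P=\widetilde\mu$, the bracket equals $P\widehat g$ for $\widehat g:=J_{\widehat\Phi}-J_{\Psi^*}$.

Since $P_n\widehat g\le0$, the case $\gamma>2$ follows from (4). Suppose now that $\gamma<2$.

Put $\Delta:=\widehat R(\Psi^*)-\widehat R(\widehat\Phi)$ and $\|\Phi\|_{P_n}^2:=\frac1n\sum_i\|\Phi(I_Nv_i)\|_0^2$. The midpoint of $\widehat\Psi$ and $\Psi^*$ is feasible in step 3, and $\widehat R(\widehat\Psi)\le\widehat R(\Psi^*)$. The parallelogram law therefore gives $\|\widehat\Psi-\Psi^*\|_{P_n}^2\le4\Delta$. Also, $\widehat\Phi$ minimizes $\widehat R$ on a segment containing $\widehat\Psi$, so
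$$\|\widehat\Phi-\widehat\Psi\|_{P_n}^2\le\widehat R(\widehat\Psi)-\widehat R(\widehat\Phi)\le\Delta.$$
Hence $\|\widehat\Phi-\Psi^*\|_{P_n}^2\le9\Delta$. Because $|\widehat g(v,w)|\le A\|\widehat\Phi(v)-\Psi^*(v)\|_0$, there is a constant $c_0>0$ with $P_n\widehat g=-\Delta\le-2c_0P_n\widehat g^{\,2}$.

Take a $\delta$-net $\mathcal G_\delta\subset\mathcal G$. If $\|g-g_0\|_\infty\le\delta$, then $2g^2\ge g_0^2-2\delta^2$. It follows that
$$P\widehat g\le\max_{g\in\mathcal G_\delta}\big[(P-P_n)g-c_0P_ng^2\big]+2c_0\delta^2+\sup_{\substack{g,g'\in\mathcal G\\\|g-g'\|_\infty\le\delta}}(P-P_n)(g-g').$$
By (4), the last term has mean at most $An^{-1/2}\delta^{1-\gamma/2}$.

For the first term, use $e^{-x}\le1-x+x^2$ on $[-1,1]$. For a small constant $\kappa>0$ and every $g\in\mathcal G$,
$$Pe^{-\kappa(g+c_0g^2)}\le1-\kappa Pg-(\kappa c_0-A\kappa^2)Pg^2\le e^{-\kappa Pg}.$$
Independence gives $\mathbb E\exp\{\kappa n[(P-P_n)g-c_0P_ng^2]\}\le1$. By Jensen's inequality, the maximum has mean at most $\log|\mathcal G_\delta|/(\kappa n)$. Altogether,
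$$\mathbb EP\widehat g\le A\big(\delta^{-\gamma}/n+\delta^2+n^{-1/2}\delta^{1-\gamma/2}\big).$$
Taking $\delta=n^{-1/(2+\gamma)}$ gives $An^{-2\tau/(2\tau+d)}$. ∎

### B.3 Linear Least Squares

**Lemma B.2.** *For the linear class, the minimizer of $\widehat R$ over $\mathcal F_K^0$ makes the expected bracket in (6) at most $A/n$.*

*Proof.* By Parseval's identity, the loss separates over modes. Fix $|m|_\infty\le K$. The corresponding loss is $j(\lambda)=|\lambda X-Y|^2$, where $|\lambda|\le C$ and $|X|,|Y|\le\beta_m:=A\langle m\rangle^{-s}$. When all sampled values of $X$ vanish, we take $\lambda=0$.

Draw $n+1$ samples and put $S:=\sum_i|X_i|^2$. Let $\lambda^+$ minimize $\sum_ij_i$, and let $\lambda^{-i}$ minimize the sum with term $i$ removed. Set $\Delta_i:=j_i(\lambda^{-i})-j_i(\lambda^+)$. The optimality of the two minimizers gives
$$S|\lambda^{-i}-\lambda^+|^2\le\sum_k\big[j_k(\lambda^{-i})-j_k(\lambda^+)\big]\le\Delta_i\le2(1+C)\beta_m|X_i|\,|\lambda^{-i}-\lambda^+|.$$
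If $S>0$, this implies $\Delta_i\le4(1+C)^2\beta_m^2|X_i|^2/S$. If $S=0$, every $\Delta_i$ vanishes. In both cases, $\sum_i\Delta_i\le4(1+C)^2\beta_m^2$.

Each $\mathbb Ej_i(\lambda^{-i})$ is the expected risk of the $n$-sample estimator. The mean of $\frac1{n+1}\sum_ij_i(\lambda^+)$ is at most the optimal risk. Mode $m$ therefore contributes at most $4(1+C)^2\beta_m^2/(n+1)$. These contributions are summable because $2s>d$. ∎

### B.4 Shifted Grids

**Lemma B.3.** *With randomly shifted grids, for the linear class or under Assumption 3.2, the supremum in (6) is at most $AN^{-2s}$.*

*Proof.* Fix $(v,w)$, and put $e:=I_Nv-v$ and $f:=I_Nw-w$. Both have $\mathcal L^2$ norm at most $AN^{-s}$. Averaging (5) over the shift gives $\mathbb E_ye=\Pi v-v$, and likewise for $f$. By (2),
$$\|\mathbb E_ye\|_{-s}+\|\mathbb E_yf\|_{-s}\le AN^{-2s}.$$

For a network $\Psi$, let $\delta_\ell:=z_\ell(v+e)-z_\ell(v)$. The hidden states are uniformly bounded in the sup norm, so $\|\delta_\ell\|_0\le A\|e\|_0$. Taylor's theorem gives, with $z_\ell=z_\ell(v)$,
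$$\sigma(z_\ell+\delta_\ell)-\sigma(z_\ell)=\sigma'(z_\ell)\delta_\ell+q_\ell,\qquad|q_\ell|\le A|\delta_\ell|^2.$$
By (F1), $\|q_\ell\|_{-s}\le A\|q_\ell\|_{\mathcal L^1}\le A\|e\|_0^2$, and multiplication by $\sigma'(z_\ell)$ is bounded on $\mathcal H^{-s}$. Induction over the layers yields
$$\Psi(v+e)-\Psi(v)=S_ve+r,\qquad\|r\|_{-s}\le A\|e\|_0^2,$$
where $S_v$ is linear, does not depend on $y$, and has norm at most $A$ on $\mathcal H^{-s}$. The same expansion holds for every $\Phi\in\operatorname{conv}\mathcal F$. Since $\|\Phi(v)-w\|_s\le A$,
$$\big|J_\Phi(v+e,w+f)-J_\Phi(v,w)-2\langle\Phi(v)-w,\ S_ve-f\rangle\big|\le AN^{-2s}.$$
The average of the inner product over $y$ is at most $AN^{-2s}$ in absolute value. Integrating over $\mu$ completes the proof. ∎

## C Lower Bound Proofs

### C.1 Scalar Subnetworks

Put $\widetilde\sigma(x):=\sigma(x_0+x)-\sigma(x_0)$, taking $x_0=1/2$ for ReLU. The class $\mathcal F$ contains every bias-free network of width one with activation $\widetilde\sigma$ and multipliers $|\lambda_\ell|\le1$. To realize it, use one channel, with bias $x_0$ in the first layer, $x_0-\lambda_\ell(0)\sigma(x_0)$ in the intermediate layers, and $-\lambda_L(0)\sigma(x_0)$ in the last.

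Let $\lambda$ be a real, even multiplier with $|\lambda|\le1$. Use $\pm\lambda$ in the first layer and the identity afterward. With $a:=|\sigma'(x_0)|^{L-1}>0$ and the appropriate sign, the resulting network $\Psi^\lambda$ satisfies
$$\|\Psi^\lambda(v)-aT_\lambda v\|_\infty\le A\|T_\lambda v\|_\infty^2\qquad\text{whenever }\|T_\lambda v\|_\infty\le\tfrac12.\tag{7}$$
For the linear class, (7) holds with $\Psi^\lambda=T_\lambda$ and $a=1$.

### C.2 Statistical Error

**Proof of Lemma 5.1.** We use Assouad's method. Draw $\theta$ uniformly. Under $\mu_\theta$, the input is $v_j$ with $j$ uniform, and $w$ is a constant function $\pm B$ with conditional mean $\eta\theta_j$. Up to a term that does not depend on $\Phi$, the risk is
$$D^{-1}\sum_j\|\Phi(v_j)-\eta\theta_j\|_0^2.$$
For $\Psi_\theta$, this quantity is at most $\eta^2/400$.

Fix $j$ and all the other bits. The KL divergence of the sample law with $\theta_j=1$ from that with $\theta_j=0$ is at most $n\eta^2/(B^2D)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $\|u\|_0^2+\|u-\eta\|_0^2\ge\eta^2/2$ for every $u$, the learner's $j$-th summand has mean at least $\eta^2/8$. Finally, $1/8-1/400>1/9$. ∎

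**Proof of Lemma 5.2.** For $m\in\{1,\dots,M\}^d$, take $v_m(x):=\rho\cos(2\pi m\cdot x)$, where $\rho=cM^{-s}$ and $c$ is small. We use a scalar subnetwork. Its first multiplier equals $\theta_m$ at $\pm m$ and zero elsewhere. Its second layer takes the spatial mean, and any later layers are the identity.

The output on $v_m$ is zero if $\theta_m=0$. Otherwise, it is the constant
$$\widetilde\sigma^{\circ(L-2)}\Big(\int_0^1\widetilde\sigma(\rho\cos2\pi u)\,du\Big)=\tfrac14\sigma'(x_0)^{L-2}\sigma''(x_0)\rho^2+O(\rho^3).$$
This constant does not depend on $m$. Changing the sign of the last layer if necessary, it is a positive number $\eta\asymp M^{-2s}$. ∎

**Proof of Lemma 5.3.** *Step 1: a chirp.* Let $\chi$ be the continuous 1-periodic function equal to $e^{i\pi Mu^2}$ on $[-\frac12,\frac12]$. We claim that
$$|\widehat\chi(j)|\le AM^{3/2}/(1+j^2).\tag{8}$$
The distributional second derivative of $\chi$ is $(2\pi iM-4\pi^2M^2u^2)\chi$ plus a point mass of modulus $2\pi M$. Completing the square and using the boundedness of Fresnel integrals gives
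$$\Big|\int_Ie^{i\pi Mu^2-2\pi iju}\,du\Big|\le AM^{-1/2}$$
for every interval $I$. Integration by parts gives the same bound for the Fourier coefficients of $u^2\chi$. Thus $j^2|\widehat\chi(j)|\le AM^{3/2}$. Since $|\widehat\chi(0)|\le1$, (8) follows.

For an integer $1\le k\le M$, direct computation gives
$$\chi(u+k/M)\,\overline{\chi(u)}=e^{2\pi iku+i\pi k^2/M}\tag{9}$$
outside a subset of the circle of measure $k/M$.

*Step 2: chirps from kinks.* Fix a small $\kappa=\kappa(d)>0$. For $m\in\{1,\dots,\lfloor\kappa M\rfloor\}^d$, set
$$v_m(x):=\rho\sum_{i=1}^d\big[\cos(2\pi x_i)+\cos(4\pi x_i+\pi m_i/M)\big],\tag{10}$$
where $\rho\le1$ is a constant small enough that $\|v_m\|_s\le B$. The first layer sends the $2d$ cosines to separate channels. Recall that
$$(\cos\phi)_+=\tfrac12\cos\phi+\sum_{j\in\mathbb Z}c_je^{2ij\phi},\qquad c_j=\frac{(-1)^{j+1}}{\pi(4j^2-1)}.$$
After the activation, the two channels for coordinate $i$ have coefficients $\rho c_{2j}$ and $\rho c_je^{2\pi\mathrm i jm_i/M}$ at frequency $4je_i$, where $e_i$ is the $i$-th coordinate vector.

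For $g\in\{\operatorname{Re}\chi,\operatorname{Im}\chi\}$, apply to these two channels the multipliers $M^{-3/2}\widehat g(j)/c_{2j}$ and $M^{-3/2}\widehat g(j)/c_j$ at frequency $4je_i$, and zero elsewhere. By (8), they are bounded by an absolute constant. They produce $\rho M^{-3/2}\zeta(x)$, where $\zeta(x)\in[-1,1]^{4d}$ lists the real and imaginary parts of all $\chi(4x_i)$ and $\chi(4x_i+m_i/M)$.

*Step 3: a tone from the chirps.* The expression
$$H(\zeta):=\operatorname{Re}\prod_{i=1}^d\chi(4x_i+m_i/M)\overline{\chi(4x_i)}$$
is a polynomial in $\zeta$ that depends only on $d$. Networks with one hidden ReLU layer are dense in the continuous functions on a cube [23]. Choose one,
$$\widetilde H(\zeta)=\sum_{q=1}^{p_*}\alpha_q(\omega_q\cdot\zeta+\beta_q)_+,$$
within $1/200$ of $H$. We take $p_*(d)$ to be at least $2d$ and at least $p_*(1)$. The second layer combines the multipliers of Step 2 with biases to output the channels $\rho M^{-3/2}(\omega_q\cdot\zeta+\beta_q)$.

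By (9), $H(\zeta(x))=\cos(8\pi m\cdot x+\phi_m)$ for some phase $\phi_m$, outside a set of measure at most $d\kappa$. Choose $\kappa$ so that $2\sqrt{d\kappa}\le1/200$. Then $\widetilde H(\zeta)$ is within $1/100$ of this tone in $\mathcal L^2$.

*Step 4: reading a bit.* The third layer forms $\rho M^{-3/2}\widetilde H(\zeta)$ and applies the multiplier equal to $\theta_k$ at $\pm4k$, for each index $k$, and zero elsewhere. After the activation, the fourth layer takes the mean. This multiplier, the activation, and the mean are all contractions in $\mathcal L^2$. The output is therefore a nonnegative constant within $\rho M^{-3/2}/100$ of $\rho M^{-3/2}\theta_m/\pi$, and $\pi/100<1/20$. Any further layers are the identity.

All multipliers and biases have norm at most some $A_0\ge1$ that depends only on $d$. For $\ell\le4$, divide $\Lambda_\ell$ by $A_0$ and $b_\ell$ by $A_0^\ell$. The network now lies in $\mathcal F$, and by homogeneity its output is divided by $A_0^4$. ∎

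### C.3 Discretization and Truncation

**Proof of Lemma 5.4.** *Fixed grids.* Let $\xi$ be a uniform sign. For $\theta\in\{\pm1\}$ and $\rho=cN^{-s}$, define $\mu_\theta$ by
$$v(x)=\theta\xi\rho\,(1-\cos2\pi Nx_1),\qquad w\equiv B\xi.$$
Assumption 3.1 holds for small $c$. The input vanishes on $G_N$, so the observations do not depend on $\theta$. When $\theta$ is uniform, the test input is independent of $\xi$. Every learner therefore has average risk at least $B^2$.

Now apply (7) with $\lambda(0)=\theta$ and $\lambda=0$ elsewhere. Then $T_\lambda v=\xi\rho$, so for small $c$,
$$R_{\mu_\theta}(\Psi^\lambda)\le B^2-2aB\rho+A\rho^2\le B^2-aB\rho.$$

*A second instance.* Given an integer $Q\ge1$, put $\rho=cQ^{-s}$. Draw $j\in\{1,2\}$ and $\phi\in[0,2\pi)$ uniformly and independently, and set
$$v(x)=\rho\cos(2\pi jQx_1+\phi),\qquad w=(-1)^j\theta av.$$
By (7) with $\lambda(\pm jQe_1)=(-1)^j\theta$, the best risk in $\mathcal F$ is at most $A\rho^4$. It suffices to show that the learner's risk is at least $a^2\rho^2/2$.

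*Shifted grids.* Take $Q=N$. On a shifted grid, $v$ is constant, and its value is independent of $j$ and the shift. The sign $(-1)^j\theta$ is uniform, so the law of the observations does not depend on $\theta$. Averaging over $\theta$ and applying the parallelogram law gives the bound.

*Truncation.* Take $Q=K+1$ and $\theta=1$. On functions of the form $u(kx_1)$, with $u$ 1-periodic and $k>K$ an integer, a layer of $\mathcal F_K$ acts as
$$h\mapsto W_\ell h+(\Lambda_\ell(0)-W_\ell)\int h+b_\ell.$$
Every $\Phi\in\operatorname{conv}\mathcal F_K$ thus maps $u(kx_1)$ to $u^\Phi(kx_1)$, with a profile $u^\Phi$ that does not depend on $k$. For fixed $\phi$, the cases $j=1,2$ have the same output profile and opposite target profiles. The parallelogram law again gives the bound. ∎

### C.4 ReLU Ensembles

**Proof of Lemma 5.5.** Write $\overline\Phi(v):=\int\Phi(v)$, and fix $\tau\in(1,3/2)$. Both parts use the inputs of Lemma 5.3 with constant labels $\pm B$. For such data,
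$$R_\mu(\Phi)\ge B^2-2\,\mathbb E[w\,\overline\Phi(v)].\tag{11}$$
For comparison, let $\theta$ indicate the inputs labeled $+B$. If these inputs have total probability $1/2$, exactly or on average, then for large $M$ the risk of $\Psi_\theta$ is, in the same sense, at most
$$B^2-2B\eta\big(\tfrac12-\tfrac1{20}\big)+2\eta^2\le B^2-B\eta/2.\tag{12}$$

*Sample size.* Let $d\ge4$. Assign the labels $B\xi_j$, with independent uniform signs, and sample the $D$ inputs uniformly. Condition on the sampled indices. Unsampled inputs contribute zero to the expected correlation in (11), since their signs are independent of $\widehat\Phi$.

For the sampled inputs, the correlation is linear in $\Phi$, so its supremum over $\operatorname{conv}\mathcal F$ equals that over $\mathcal F$. Corollary 3.4 and (4) bound its mean by $An^{1-\tau/d}/D$. The average excess risk is thus at least
$$cD^{-3/(2d)}-An^{1-\tau/d}/D.$$
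Take $D$ of order $n^{(d-\tau)/(d-3/2)}$, with a large enough constant that the second term is at most half the first. Choosing $\tau$ close to $3/2$ proves the claim.

*Cutoff.* Use the one-dimensional construction in the variable $x_1$, so that $D\asymp M$. With $h:=1/(2M)$, the inputs (10) are $v_m=V(\cdot,mh)$, where
$$V(x_1,u):=\rho\,[\cos2\pi x_1+\cos(4\pi x_1+2\pi u)].$$
Applying $\Psi$ separately for each $u$ defines a ReLU network on $\mathbb T^2$ whose multipliers ignore the second frequency. By (F2), its output on $V$ is bounded in $\mathcal H^\tau(\mathbb T^2)$. Hence $F(u):=\overline\Psi(V(\cdot,u))$ satisfies $\|F\|_\tau\le A$.

Let $\Gamma_\Psi(u):=2F(u)-F(u-h)-F(u+h)$. The second difference has Fourier multiplier $4\sin^2(\pi kh)\le A\min\{1,|kh|^\tau\}$. Thus $\|\Gamma_\Psi\|_0\le Ah^\tau$ and $\|\Gamma_\Psi\|_\tau\le A$. Lemma B.1 in dimension one gives
$$\sum_{m=1}^{2M}\Gamma_\Psi(mh)^2\le AM^{1-2\tau}.\tag{13}$$

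Group the inputs into $D':=\lfloor D/3\rfloor$ consecutive triples, with signs $\xi_j$. Draw $j$ uniformly. Return $(v_{3j-1},B\xi_j)$ with probability $1/2$, and each of $(v_{3j-2},-B\xi_j)$ and $(v_{3j},-B\xi_j)$ with probability $1/4$. By (11) and linearity,
$$\inf_{\operatorname{conv}\mathcal F_K}R_\mu\ge B^2-\frac B{2D'}\sup_{\Psi\in\mathcal F_K}\sum_{j=1}^{D'}\xi_j\Gamma_\Psi((3j-1)h).$$

On functions of $x_1$, a network in $\mathcal F_K$ depends on at most $AK$ bounded parameters. By Lemma 3.3, the vectors $(\Gamma_\Psi((3j-1)h))_j$ have an $M^{-2}$-net in the sup norm of log-cardinality at most $AK\log M$. For a finite set $\mathcal V$ of vectors and uniform signs,
$$\mathbb E\max_{g\in\mathcal V}\xi\cdot g\le\max_{g\in\mathcal V}|g|_2\sqrt{2\log|\mathcal V|}.$$
Combining this with (12) and (13), some choice of signs satisfies
$$\inf_{\operatorname{conv}\mathcal F_K}R_\mu-\inf_{\mathcal F}R_\mu\ge cM^{-3/2}-AM^{-2}-AM^{-\tau}\sqrt{\frac{K\log M}M}.$$
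Take $M=\lceil K^{1+2\varepsilon/3}\rceil$ and $\tau$ sufficiently close to $3/2$. The first term then dominates for large $K$. Smaller $K$ follow because the classes $\mathcal F_K$ are nested. ∎

## D Minimax Rate Proofs

In each case, separate lower bounds combine because a maximum of three terms is at least their average.

**Proof of Theorem 3.6.** The upper bound follows from (6) and Lemma B.2. For the statistical lower bound, the input $v_1\equiv B$ and the multipliers $\lambda(0)=\theta/(2\sqrt n)$ encode one bit at scale $B/(2\sqrt n)$. Lemma 5.1 then gives $c/n$. Lemma 5.4 gives the other two terms. ∎

**Proof of Theorem 3.7.** Theorem 3.5 with $\tau=2s$ gives the upper bound. Lemmas 5.1 and 5.2, with $M=\lceil An^{1/(4s+d)}\rceil$, give the lower bound $cn^{-4s/(4s+d)}$. Lemma 5.4 gives the other two terms. ∎

**Proof of Theorem 3.8.** Theorem 3.5 with $\tau$ close to $3/2$ gives the upper bound. Lemmas 5.1 and 5.3, with $M=\lceil An^{1/(3+d)}\rceil$, give $cn^{-3/(3+d)}$ for unrestricted learners. This equals $cn^{-\nu}$ when $d\le3$. Lemma 5.5 supplies the case $d\ge4$ and the truncation term, and Lemma 5.4 supplies $cN^{-s}$. ∎

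**Proof of Theorem 3.9.** For the upper bounds, apply Lemma B.3 in (6). The statistical lower bounds allow the learner to observe entire functions, so they are unchanged. The remaining lower bounds follow from Lemma 5.4. ∎
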